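# Exact minimax risk in rearrangement-invariant norms near the sup-norm for anisotropic Hölder classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function from a known anisotropic Hölder class, with exponents at most 1, is observed in Gaussian white noise on the unit cube. We find the exact asymptotic minimax risk in every rearrangement-invariant norm that is not equivalent to the sup-norm and whose minimax rate is slower than the $L_1$ rate. One nonlinear estimator is exact for all these norms, and it satisfies a Moser–Trudinger inequality in probability with the best possible constant. Linear estimators attain the minimax rate in a rearrangement-invariant space if and only if the space is $L_\infty$ or contains $\exp L^2$. We also follow the exact constant along the scale $\exp L^\alpha$, from just above a critical exponent to $\alpha=\infty$, where it is determined by the edges of the cube.

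**Key Words:** anisotropic Hölder class, linear estimator, minimax exact constant, Orlicz norm, rearrangement-invariant norm.

## 1 Introduction

Suppose that we observe

$$dY_t=f(t)\,dt+\frac{\sigma}{\sqrt n}\,dW_t,\qquad t\in[0,1]^d, \tag{1}$$

where $W$ is a Brownian sheet and $\sigma>0$ is known. Given $\beta\in(0,1]^d$ and $L\in(0,\infty)^d$, the function $f$ lies in

$$\Sigma=\{f:|f(x)-f(y)|\le\rho(x,y)\text{ for all }x,y\in\mathbb R^d\},\qquad \rho(x,y)=\sum_{i=1}^dL_i|x_i-y_i|^{\beta_i}.$$

Note that $\rho$ is a metric. Put $a_i=1/\beta_i$, $D=\sum_ia_i$ and $q=D+2$. Throughout, $w$ is a continuous non-decreasing function of at most polynomial growth with $w(0)=0$.

The minimax rate over $\Sigma$ is $n^{-1/q}$ in $L_p$ for $p<\infty$, and $\psi_n=(\log n/n)^{1/q}$ in sup-norm. Bertin (2004) studied the sup-norm problem at the level of constants, with an explicit constant $C_0$ and a linear estimator with a conical kernel. We ask how far such a result extends when the sup-norm is weakened. In which norms can the logarithm be removed? What is the exact constant when it cannot? When are linear estimators adequate?

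We answer these questions for rearrangement-invariant norms $\|\cdot\|_X$, normalized by $\|1\|_X=1$. They include the Orlicz, Lorentz and Marcinkiewicz norms. Let

$$S_n=\frac Dq\log n,\qquad \ell_n(u)=\min\Big(\log\frac1u,\,S_n\Big)\quad(0<u<1),\qquad m_n(X)=\|\ell_n^{1/q}\|_X .$$

If $m_n(X)$ is bounded, the rate is $n^{-1/q}$. If $m_n(X)\to\infty$ and the norm is not equivalent to the sup-norm, we prove that

$$\inf_{\hat f_n}\sup_{f\in\Sigma}\mathbb E_f\|\hat f_n-f\|_X\ \sim\ 2^{D/q}\,C_0\psi_n\,\frac{m_n(X)}{S_n^{1/q}} . \tag{2}$$

One estimator attains (2) for all these norms, while linear estimators miss the rate in every one of them.

The sup-norm itself behaves differently, and its constant needs a correction. The value $C_0$ in Theorem 1 of Bertin (2004) is right for $d=1$, and for $d=2$ with $\beta_1=\beta_2$. In all other cases the edges of the cube force a larger constant (Theorem 4 and Remark 2).

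Exact sup-norm constants go back to Korostelev (1993). Donoho (1994) related them to optimal recovery, and Korostelev and Nussbaum (1999) and Gaïffas (2007) treated other models. Anisotropic $L_p$ rates are studied in Lepski (2015). The closest work on several losses at once is that of Schmidt-Hieber (2015), who truncates wavelet coefficients to attain the rate in all $L_p$, $1\le p\le\infty$, simultaneously. Cai et al. (2007) study conflicts between global and pointwise risks. We know of no earlier exact constant for the norms in (2). Linear estimators are known to lose in rate over spatially inhomogeneous classes (Donoho and Johnstone (1998)). Here they lose over a Hölder class.

Our estimator combines confidence intervals across bandwidths, an idea due to Lepski (1990) and Goldenshluger and Nemirovski (1997). It also combines them across confidence levels, as in Devroye et al. (2016). Our lower bounds start from the cones with random signs used by Korostelev and Bertin. We use many heights at once and treat the two signs asymmetrically, in the spirit of Brown and Low (1996).

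Section 2 contains the estimator and the results. Upper bounds are proved in Section 3, lower bounds in Section 4, and auxiliary lemmas in the Appendix.

## 2 The estimator and main results

A $\rho$-ball of radius $r$ has volume $vr^D$, where $v=2^d\prod_i\big(\Gamma(1+a_i)L_i^{-a_i}\big)/\Gamma(1+D)$. Set

$$\varphi_n=\Big(\frac{\sigma^2q(D+1)}{vn}\Big)^{1/q},\qquad C_0=\Big(\frac{\sigma^2D(D+1)}{v}\Big)^{1/q},\qquad \Lambda=\frac{2^{d-1}\max_ia_i}{D}\ge1 .$$

Then $C_0$ is Bertin's constant, and $C_0\psi_n=\varphi_nS_n^{1/q}$. We always take $n$ large. The letters $c,C$ denote positive constants that do not depend on $n$, $f$ or $X$. Estimators are jointly measurable in the data and in $t$.

We use rearrangement-invariant Banach function norms on $[0,1]^d$ in the sense of Bennett and Sharpley (1988, Chapter 2). Functions on $(0,1)$ are viewed as functions of the first coordinate, and $g^*$ is the decreasing rearrangement of $|g|$. We need three standard properties:

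- $\|g\|_1\le\|g\|_X\le\|g\|_\infty$.
- If $g^*\le h^*$, then $\|g\|_X\le\|h\|_X$.
- Replacing $g$ by its averages on finitely many disjoint sets, and by 0 elsewhere, does not increase the norm.

Let $\chi_X(u)$ be the norm of the indicator of a set of measure $u$. We write $X=L_\infty$ if the norm is equivalent to the sup-norm, which happens exactly when $\chi_X(0+)>0$. For $1\le\alpha<\infty$, the space $\exp L^\alpha$ has the norm

$$\|g\|_{(\alpha)}=\inf\Big\{s>0:\int\exp(|g/s|^\alpha)\le e\Big\},$$

and we put $\|g\|_{(\infty)}=\|g\|_\infty$. A function lies in $\exp L^\alpha$ exactly when $g^*(u)=O(\log^{1/\alpha}(e/u))$. By the Fatou property, $\|\ell_n^{1/\alpha}\|_X$ is therefore bounded if $X\supset\exp L^\alpha$, and increases to infinity otherwise.

We build on Bertin's kernel estimators. Let $h_i(r)=(r\varphi_n/L_i)^{a_i}$ and $J(t,r)=\{i:\min(t_i,1-t_i)<h_i(r)\}$. For $1\le r\le\log n$, take the function $u\mapsto(r\varphi_n-\rho(t,u))_+$. For each $i\in J(t,r)$, restrict $u_i$ to the side of $t_i$ that faces $1/2$. Normalize the result to a probability density $K_{t,r}$, and put

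$$f_{n,r}(t)=\int K_{t,r}(u)\,dY_u,\qquad H(r,z)=\frac{Dr+2zr^{-D/2}}q .$$

The function $H$ is affine and increasing in $z$, and $H(r,r^{q/2})=r$.

**Lemma 1.** *There are $\mathcal N(0,1/2)$ variables $\xi_r(t)$, depending only on $W$, such that for all $f\in\Sigma$*

$$|f_{n,r}(t)-f(t)|\le\varphi_nH\big(r,\,2^{|J(t,r)|/2}|\xi_r(t)|\big).$$

Divide the $i$th side of the cube into $N_i=\lceil(dL_i/\varphi_n)^{a_i}\rceil$ equal parts. This gives $N$ cells of $\rho$-diameter at most $\varphi_n$, with $\log N=S_n+O(1)$. A cell with centre $t$ is *inner* if $J(t,\log n)=\emptyset$, and *outer* otherwise.

Let $\omega(z)=2(z/2)^{2/q}=2^{D/q}z^{2/q}$. A *profile* is a continuous function $R:\mathcal Z\to[0,\log n]$, defined on a compact set $\mathcal Z\subset[0,\log n]$, such that

$$R(z)+R(z')\ge\omega(z+z')+4\qquad(z,z'\in\mathcal Z). \tag{3}$$

Given a profile $R$ and a fixed $\lambda>\Lambda$, we define an estimator $f_n^{R,\lambda}$ that is constant on each cell. On an inner cell with centre $t$ its value is

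$$\max_{z\in\mathcal Z}\ \min_{r\in\{1,\dots,\lfloor\log n\rfloor\}}\Big\{f_{n,r}(t)+\varphi_n\big(H(r,z)+1-R(z)\big)\Big\}. \tag{4}$$

On an outer cell with centre $t$ its value is $f_{n,r}(t)$ with $r=(\lambda S_n)^{1/q}$. Our main estimator $\tilde f_n$ corresponds to

$$\mathcal Z=[0,\log n],\qquad R(z)=\max(\omega(z)-1,\,14),\qquad \lambda=\frac23\cdot\frac{2^D}D . \tag{5}$$

Lemma 2 in the Appendix shows that this choice is allowed.

**Theorem 1.** *Let $X\ne L_\infty$ be a rearrangement-invariant space that does not contain $\exp L^q$. Then*

$$\lim_{n\to\infty}\inf_{\hat f_n}\sup_{f\in\Sigma}\mathbb E_f\,w\Big(\frac{\|\hat f_n-f\|_X}{\varphi_nm_n(X)}\Big)=\lim_{n\to\infty}\sup_{f\in\Sigma}\mathbb E_f\,w\Big(\frac{\|\tilde f_n-f\|_X}{\varphi_nm_n(X)}\Big)=w(2^{D/q}).$$

*If instead $X\supset\exp L^q$, then $\inf_{\hat f_n}\sup_f\mathbb E_f\|\hat f_n-f\|_X$ is of order $\varphi_n$, and $\tilde f_n$ attains this order.*

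The next result gives the exact exponential integrability of the error at the rate $n^{-1/q}$. As in the inequality of Moser (1971), the critical constant is itself attained. Put

$$I_\kappa(\hat f_n,f)=\int_{[0,1]^d}\exp\big(\kappa|\hat f_n(t)-f(t)|^q/\varphi_n^q\big)\,dt .$$

**Theorem 2.** *For $\kappa=2^{-D}$ and all $y>0$,*

$$\sup_{f\in\Sigma}\mathbb P_f\big[I_\kappa(\tilde f_n,f)>y\big]\le C/y+n^{-c}.$$

*For every $\kappa>2^{-D}$ and every $y>0$,*

$$\lim_{n\to\infty}\inf_{\hat f_n}\sup_{f\in\Sigma}\mathbb P_f\big[I_\kappa(\hat f_n,f)>y\big]=1 .$$

An estimator is *linear* if $\hat f_n(t)=\int A(t,u)\,dY_u$ for a deterministic measurable $A$ with $A(t,\cdot)\in L_2$. Let $k_n(X)=\|\ell_n^{1/2}\|_X$.

**Theorem 3.** *For every rearrangement-invariant space $X$,*

$$c\,\varphi_nk_n(X)^{2/q}\le\inf_{\hat f_n\ \mathrm{linear}}\ \sup_{f\in\Sigma}\mathbb E_f\|\hat f_n-f\|_X\le C\varphi_nk_n(X)^{2/q}.$$

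*The ratio of this risk to the minimax risk is bounded if $X=L_\infty$ or $X\supset\exp L^2$. For every other $X$ it tends to infinity.*

The last result joins Theorem 1 to the sup-norm.

**Theorem 4.** *Let $\alpha_n\in(q,\infty]$ satisfy $\liminf\alpha_n>q$, and suppose that $\tau_n=S_n^{-1/\alpha_n}\to\tau\in[0,1]$. Then*

$$\lim_{n\to\infty}\inf_{\hat f_n}\sup_{f\in\Sigma}\mathbb E_f\,w\Big(\frac{\|\hat f_n-f\|_{(\alpha_n)}}{\tau_n\psi_n}\Big)=w(\gamma_\tau C_0),\qquad \gamma_\tau=\max\Big(\Lambda^{1/q},\frac{2^{D/q}}{1+\tau}\Big).$$

**Remark 1.** By Lemma 2, $\Lambda<2^D$, so the constant is $2^{D/q}C_0$ for every fixed finite $\alpha>q$. It changes when $\alpha_n$ is of order $\log\log n$. In $\exp L^q$ the minimax rate is $n^{-1/q}$, and linear estimators lose a factor of order $(\log n)^{D/q^2}$. We do not determine the exact constant when $X\supset\exp L^q$, or for general norms equivalent to the sup-norm.

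**Remark 2.** Taking $\alpha_n=\infty$ shows that the sup-norm constant on the cube is $\Lambda^{1/q}C_0$. We have $\Lambda=1$ only if $d=1$, or $d=2$ and $\beta_1=\beta_2$. The discrepancy with Bertin (2004) arises in the proof of her Proposition 2, where the boundary kernel is given the same $L_2$ norm as the interior kernel. Its squared norm is in fact $2^{|J|}$ times larger. Her lower bound is not affected.

## 3 Upper bounds

We use repeatedly that $\mathbb P[|\xi|>z]\le e^{-z^2}$ for $\xi\sim\mathcal N(0,1/2)$.

**Proposition 1.** *For each inner cell there is a variable $Z\ge0$, depending only on $W$, with $\mathbb P[Z>z]\le e^{-z^2-3z}$ for $z\ge0$. If $z\in\mathcal Z$ and $Z\le z$, then $|f_n^{R,\lambda}-f|\le\varphi_n(R(z)+1)$ on that cell, for every $f\in\Sigma$.*

*Proof.* Let $t$ be the centre of the cell and let $r$ range as in (4). Put $Z=\max_r\big(|\xi_r(t)|-\frac q2r^{D/2}\big)_+$. Since $q\ge3$ and $D\ge1$,

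$$\mathbb P[Z>z]\le\sum_{r\ge1}\exp\big(-(z+\tfrac32\sqrt r)^2\big)\le e^{-z^2-3z}.$$

Suppose that $Z\le z\in\mathcal Z$, and write $e_r=(f_{n,r}(t)-f(t))/\varphi_n$. Lemma 1 gives $|e_r|\le H(r,z)+1$ for all $r$. Using this $z$ in the maximum in (4), we obtain $f_n^{R,\lambda}(t)-f(t)\ge-\varphi_nR(z)$.

For the other direction, take any $z'\in\mathcal Z$. Put $\bar z=(z+z')/2$ and $r=\lfloor\bar z^{2/q}\rfloor+1\le\log n$. Then $H(r,\bar z)\le r\le\bar z^{2/q}+1$. By (3),

$$e_r+H(r,z')+1-R(z')\le2H(r,\bar z)+2-R(z')\le\omega(z+z')+4-R(z')\le R(z).$$

Thus the error at $t$ is at most $\varphi_nR(z)$. Finally, $f$ varies by at most $\varphi_n$ on the cell. □

**Proposition 2.** *The outer cells have total measure at most $Ce^{-S_n/D}\log n$. Except on an event of probability at most $n^{-c}$, depending only on $W$, we have $|f_n^{R,\lambda}-f|\le\varphi_n((\lambda S_n)^{1/q}+1)$ on all of them, for every $f\in\Sigma$.*

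*Proof.* The measure is at most $2\sum_i(h_i(\log n)+1/N_i)\le C\varphi_n\log n$, because $a_i\ge1$. Moreover $\varphi_n$ is a constant multiple of $e^{-S_n/D}$.

Let $r=(\lambda S_n)^{1/q}$, and let $t$ be a centre with $J(t,r)=J$. By Lemma 1, the error of $f_{n,r}(t)$ is at most $r\varphi_n$ unless $2^{|J|}\xi_r(t)^2>\lambda S_n$. This event has probability at most $\exp(-2^{-|J|}\lambda S_n)$. The number of such centres is at most

$$(\log n)^C\prod_{i\notin J}N_i\le(\log n)^{C}\exp\Big(\frac{S_n}D\sum_{i\notin J}a_i\Big)\le(\log n)^C\exp(2^{-|J|}\Lambda S_n),$$

where we used $d-|J|\le2^{d-|J|-1}$. Since $\lambda>\Lambda$, a union bound completes the proof. □

Let $\Xi$ be the largest of the $O(N\log n)$ variables $|\xi_r(t)|$ involved in the estimator. Lemma 1 and (4) give, on every event,

$$\|f_n^{R,\lambda}-f\|_\infty\le C\varphi_n(\log n+\Xi). \tag{6}$$

Each moment of $\Xi$ is bounded by a power of $\log n$. By the Cauchy–Schwarz inequality, an event of probability $n^{-c}$ contributes $o(1)$ to every moment of $\log n+\Xi$.

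**Proposition 3.** *The first assertion of Theorem 2 holds. Moreover, there are variables $T_n\ge0$, depending only on $W$ and with each moment bounded in $n$, such that for all $X$ and all $f\in\Sigma$*

$$\|\tilde f_n-f\|_X\le\varphi_n\big(2^{D/q}m_n(X)+T_n\big). \tag{7}$$

*Proof.* Define a random function $U$ by $U=\max(\omega(Z),15)$ on each inner cell and $U=(\lambda S_n)^{1/q}+1$ on the outer cells. The probability that some $Z$ exceeds $\log n$ is at most $Ne^{-\log^2n}$. By Propositions 1 and 2, we thus have $|\tilde f_n-f|\le\varphi_nU$ outside an event of probability at most $n^{-c}$.

Let $I=\int\exp(2^{-D}U^q)$. We have $2^{-D}\omega(Z)^q=Z^2$ and

$$\mathbb Ee^{Z^2}\le1+\int_0^\infty2ze^{-3z}\,dz<2 .$$

By (5) and Proposition 2, the outer cells contribute at most $\exp(-(1/3+o(1))S_n/D)$ to $I$. Hence $\mathbb EI\le C$, and Markov's inequality gives the first assertion.

Lemma 3(i), applied to $2^{-D/q}U$, gives $\|U\|_X\le2^{D/q}(m_n(X)+C+\log I)$. Since $I\ge1$ and $\mathbb EI\le C$, all moments of $\log I$ are bounded. Using (6) on the exceptional event, we obtain (7). □

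The upper bounds in Theorem 1 follow from (7) and uniform integrability. By Lemma 5(ii), so does the upper bound in Theorem 4 when $\tau=0$.

*Upper bound in Theorem 3.* For large $n$ we have $1/2\le k_n(X)\le S_n^{1/2}$. Take $r=(2k_n(X))^{2/q}$, and use the linear estimator that equals $f_{n,r}(t)$ on the cell with centre $t$. Its error is at most $\varphi_n(1+r+Cr^{-D/2}U)$, where now $U=|\xi_r(t)|/\sqrt2$ on that cell. Since $\mathbb E\int e^{U^2}=\sqrt2$, Lemma 3(i) gives $\mathbb E\|U\|_X\le Ck_n(X)\le Cr^{q/2}$. The risk is therefore at most $C\varphi_nr$. □

*Upper bound in Theorem 4 for $\tau>0$.* Fix $\gamma>\gamma_\tau$. Since $\gamma>1$ and $(1+\tau)\gamma>\omega(1)$, there is $\eta>0$ such that

$$2\tau\gamma>\omega(2\eta),\qquad(1+\tau)\gamma>\omega(1+2\eta),\qquad2\gamma>\omega(2+2\eta).$$

For large $n$, the two values

$$R(\eta\sqrt{S_n})=\tau\gamma S_n^{1/q},\qquad R((1+\eta)\sqrt{S_n})=\gamma S_n^{1/q}$$

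therefore define a profile. Take $\lambda=\gamma^q>\Lambda$.

By a union bound and Markov's inequality, the following two statements hold outside an event of probability $n^{-c}$. Every inner cell has $Z\le(1+\eta)\sqrt{S_n}$. The inner cells with $Z>\eta\sqrt{S_n}$ have total measure at most $e^{-\eta^2S_n/2}$. By Propositions 1 and 2, with probability at least $1-n^{-c}$ the function

$$\frac{|f_n^{R,\lambda}-f|}{\varphi_n(\gamma S_n^{1/q}+1/\tau)}$$

is at most 1 everywhere, and at most $\tau$ outside a set of measure $n^{-c}$. Lemma 5(iii) then gives $\|f_n^{R,\lambda}-f\|_{(\alpha_n)}\le(\tau\gamma+o(1))C_0\psi_n$. We use (6) on the exceptional event and let $\gamma\downarrow\gamma_\tau$. □

## 4 Lower bounds

Fix $0<\delta<1/4$. In this section constants may depend on $\delta$. Consider points $t_j\in[0,1]^d$ and heights $r_j\in[1,\log n]$ such that the open boxes with centres $t_j$ and half-sides $h_i(2r_j)$ are disjoint. Put

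$$f_j(x)=(r_j\varphi_n-\rho(x,t_j))_+,\qquad f_\theta=\sum_j\theta_jf_j,\qquad\theta_j\in\{-1,1\}.$$

Two disjoint boxes are separated in some coordinate, so $\rho(t_j,t_k)\ge2\max(r_j,r_k)\varphi_n$ for $j\ne k$. If $f_j(x)>0$ and $f_k(y)>0$, the triangle inequality gives $f_j(x)+f_k(y)\le\rho(x,y)$. Since each $f_j$ belongs to $\Sigma$, so does every $f_\theta$.

We give $\theta$ the uniform prior, and $\mathbb P$ now denotes the joint law of $\theta$ and $Y$. With $L_2$ norms taken over the cube, let

$$y_j=\frac{\sqrt{n/2}}{\sigma\|f_j\|_2}\int f_j\,dY=\theta_j\mu_j+\xi_j,\qquad\mu_j^2=\frac{n\|f_j\|_2^2}{2\sigma^2}.$$

The $\xi_j$ are independent $\mathcal N(0,1/2)$ variables, independent of $\theta$. If the support of $f_j$ lies in the cube, then $\mu_j^2=r_j^q$ by (11) in the Appendix. The likelihood is proportional to $\prod_j\exp(2\theta_j\mu_jy_j)$. Hence, given $Y$, the signs are independent, the more likely value of $\theta_j$ is $\operatorname{sign}y_j$, and

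$$\mathbb P[\theta_j=\epsilon\mid Y]\ge\tfrac12e^{-4\mu_j|y_j|}\qquad(\epsilon=\pm1). \tag{8}$$

We use the convention $\operatorname{sign}0=1$.

Call $A_j=\{x\in[0,1]^d:\rho(x,t_j)\le\delta r_j\varphi_n\}$ the *core* of the $j$th cone. Let $\hat f_n$ be any estimator. We may suppose it integrable in $t$, since otherwise its loss is infinite. Let $V_j$ and $\bar r_j$ be the averages of $\hat f_n/\varphi_n$ and $f_j/\varphi_n$ over $A_j$, so that $\bar r_j\ge(1-\delta)r_j$. Put

$$\Delta_j=|V_j-\theta_j\bar r_j|,\qquad\Delta=\sum_j\Delta_j1_{A_j}.$$

The averaging property and Jensen's inequality give

$$\|\hat f_n-f_\theta\|_X\ge\varphi_n\|\Delta\|_X,\qquad I_\kappa(\hat f_n,f_\theta)\ge\int e^{\kappa\Delta^q}. \tag{9}$$

Consider a slab of the cube whose width in the first coordinate is $s\ge1/\log n$. We can cover at least half of it by disjoint boxes that lie in the slab and correspond to a common height $r$. We call this *filling* the slab. The number $M$ of cones and their cores then satisfy

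$$M\ge e^{S_n}(\log n)^{-C},\qquad\sum_j|A_j|\ge cs. \tag{10}$$

The next proposition describes the basic conflict. An estimator that stays close to 0 has a moderate error on many cores. An estimator that commits to a sign is occasionally wrong by twice the height.

**Proposition 4.** *Among the cones, fix $M$ that have a common height $r$ and are supported in the cube. Let $a\ge0$ and $p=\frac12\exp(-4r^q-4r^{q/2})$. For every estimator, with probability at least $1-C/(Mp)$, one of the following holds:*

*(i) at least $M/4$ of these cones have $\Delta_j\ge a$;*

*(ii) at least $Mp/8$ of them have $\Delta_j\ge2(1-\delta)r-a$.*

*Proof.* Call $j$ typical if $|y_j|\le r^{q/2}+1$. Since $\mathbb P[|\xi_j|\le1]\ge1-1/e>1/2$, Chebyshev's inequality shows that at least $M/2$ indices are typical, except with probability $C/M$.

Call a typical index exposed if $|V_j|\ge\bar r_j-a$. A typical index that is not exposed has $\Delta_j\ge a$, whatever its sign. So if at least $M/2$ indices are typical and (i) fails, then at least $M/4$ indices are exposed.

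The set of exposed indices is determined by $Y$. By (8), given $Y$, the events $\{\theta_j=-\operatorname{sign}V_j\}$ for exposed $j$ are independent and have probability at least $p$. On such an event,

$$\Delta_j=|V_j|+\bar r_j\ge2(1-\delta)r-a .$$

When at least $M/4$ indices are exposed, the number of these events has conditional mean at least $Mp/4$, and its variance is at most its mean. It is therefore below $Mp/8$ with conditional probability at most $16/(Mp)$. □

A general norm depends on all levels of the error, so we need this alternative at many heights under one prior. Put $G_n=2^{D/q}\ell_n^{1/q}=2(\ell_n/4)^{1/q}$.

**Proposition 5.** *There is $K=K(\delta)\ge1$ with the following property. For all large $n$ and every $b\ge K$, there is a family of cones such that, for every estimator, with probability at least $1-n^{-c}$,*

$$\|\Delta\|_1\ge b/K\qquad\text{or}\qquad\Delta^*\ge(1-4\delta)\,G_n1_{\{G_n\ge4b\}} .$$

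*Proof.* Use those heights $r^{(k)}=(1-\delta)^{k+1}(S_n/4)^{1/q}$, $k\ge0$, that are at least $b$. If there are none, then $G_n<4b$ and the claim is trivial. To the height $r^{(k)}$ assign a slab of width $s_k=\delta b/r^{(k)}\ge1/\log n$. Since $\sum_ks_k\le\delta\sum_{j\ge0}(1-\delta)^j=1$, the slabs can be chosen disjoint. Fill each slab with cones of its height.

Apply Proposition 4 to each slab, with $a=\delta r^{(k)}$. By (10),

$$Mp\ge\exp\big(S_n-(1-\delta)^qS_n-C\sqrt{S_n}\big)\ge n^{c}.$$

There are $O(\log\log n)$ slabs, so the alternative holds in all of them with probability at least $1-n^{-c}$.

If (i) holds in some slab, then $\|\Delta\|_1\ge c\,s_kr^{(k)}=c\,\delta b\ge b/K$ for $K$ large.

Otherwise (ii) holds in every slab. For each of the heights $r$, (10) then gives

$$|\{\Delta\ge(2-3\delta)r\}|\ge\frac cr\exp(-4r^q-4r^{q/2})>\exp\Big(-\frac{4r^q}{(1-\delta)^q}\Big),$$

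where the last inequality holds because $r\ge K$ and $K$ is large. Let $G_n(u)\ge4b$ and put $x=G_n(u)/2$, so that $2b\le x\le(S_n/4)^{1/q}$. Since $(1-\delta)^2x\ge b$, one of our heights satisfies $(1-\delta)^2x<r\le(1-\delta)x$. For this height the measure above exceeds $e^{-4x^q}=e^{-\ell_n(u)}\ge u$. Hence

$$\Delta^*(u)\ge(2-3\delta)(1-\delta)^2x\ge(1-4\delta)G_n(u).\qquad\square$$

The priors below do not depend on the estimator. If the normalized loss is at least $x$ with prior probability tending to 1, uniformly over estimators, then the lower limit of the minimax risk is at least $w(x)$. By the continuity of $w$, we may let $\delta\to0$ at the end.

*Lower bound in Theorem 1.* Suppose that $X\ne L_\infty$ and $m_n=m_n(X)\to\infty$. Apply Proposition 5 with $b=2Km_n$. The first alternative gives $\|\Delta\|_X\ge\|\Delta\|_1\ge2m_n\ge2^{D/q}m_n$. By Lemma 3(ii), the second gives

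$$\|\Delta\|_X\ge(1-4\delta)\big(\|G_n\|_X-\|\min(G_n,4b)\|_X\big)=(1-4\delta)(2^{D/q}-o(1))\,m_n .$$

Together with (9), this proves the first assertion.

For the second assertion, fill the cube with cones of height 1. The Bayes rule for $\theta_j$ is $\operatorname{sign}y_j$, so $\mathbb P[\operatorname{sign}V_j\ne\theta_j]\ge\mathbb P[\xi_j>1]$. Hence $\mathbb E\|\Delta\|_1\ge c$ by (10), and the minimax risk is at least $c\varphi_n$ for every $X$. □

*Lower bound in Theorem 2.* Choose $\delta$ with $\kappa2^D(1-4\delta)^q>1$, and then a fixed $b\ge K$ with $\exp(\kappa(b/K)^q)>y$. In the first alternative of Proposition 5, Jensen's inequality gives $\int e^{\kappa\Delta^q}>y$. In the second, integration over $u\le e^{-S_n}$ gives

$$\int e^{\kappa\Delta^q}\ge\exp\big((\kappa2^D(1-4\delta)^q-1)S_n\big)\to\infty .$$

We conclude by (9). □

*Lower bound in Theorem 3.* Write $k_n=k_n(X)$ and take $\delta=1/5$. Fill the cube with $M$ cones of height $r=(2k_n)^{2/q}$. Then $\mu_j=\mu=2k_n$, and all $\bar r_j$ equal some $\bar r\ge r/2$. The norm $|x|_X=\|\sum_jx_j1_{A_j}\|_X$ on $\mathbb R^M$ is invariant under signed permutations.

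Let $\hat f_n$ be linear with finite risk. Its risk at $f=0$ shows that $\int\|A(t,\cdot)\|_2\,dt<\infty$. So each $V_j$ is the integral of an $L_2$ function against $dY$. Projecting these functions on the span of the cones, we obtain $V=By+\zeta$, where $B$ is a deterministic matrix and $\zeta$ is centred and independent of $(\theta,y)$. By Jensen's inequality,

$$\mathbb E\|\Delta\|_X\ge F(B):=\mathbb E|By-\bar r\theta|_X .$$

The function $F$ is convex. For each signed permutation matrix $P$, the pair $(P\theta,Py)$ has the law of $(\theta,y)$, so $F(P^{-1}BP)=F(B)$. Averaging over $P$ gives $F(B)\ge F(b\,\mathrm{Id})$ with $b=\operatorname{tr}B/M$. Conditioning on $\theta$ or on $\xi$, and then using (10) and Lemma 4, we find

$$F(b\,\mathrm{Id})=\mathbb E|(b\mu-\bar r)\theta+b\xi|_X\ge c\max\big(|b\mu-\bar r|,\ |b|k_n\big)\ge cr .$$

The last step uses $\mu=2k_n$. This proves the lower bound.

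It remains to compare with the minimax risk. If $X\supset\exp L^2$, both risks are of order $\varphi_n$. If $X=L_\infty$, both are of order $\psi_n$, by Theorem 4. Otherwise $k_n\to\infty$, and for every fixed $s>0$

$$\ell_n^{1/q}\le\min\big(\ell_n^{1/q},(sk_n)^{2/q}\big)+(sk_n)^{2/q-1}\ell_n^{1/2}.$$

Lemma 3(ii) gives $\limsup m_n(X)/k_n^{2/q}\le s^{2/q-1}$. Letting $s\to\infty$ and using (7), we see that the minimax risk is $o(\varphi_nk_n^{2/q})$. □

*Lower bound in Theorem 4.* Suppose first that $\tau=0$. Apply Proposition 5 with $b=2K\tau_nS_n^{1/q}$, which tends to infinity and is $o(S_n^{1/q})$. The first alternative gives $\|\Delta\|_{(\alpha_n)}\ge2\tau_nS_n^{1/q}$. The second gives $\Delta^*\ge(1-4\delta)2^{D/q}S_n^{1/q}$ on $(0,e^{-S_n})$. Lemma 5(i) completes this case.

Now let $\tau>0$. We prove the two bounds in $\gamma_\tau$ separately. In both constructions every core satisfies $\log(1/|A_j|)\sim S_n$.

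Fill the cube with cones of height $r=(1-\delta)(S_n/4)^{1/q}$. Apply Proposition 4, in which $Mp\ge n^c$, with $a=2(1-\delta)r\tau/(1+\tau)$. In case (i), $\Delta\ge a$ on a set of measure at least $c$. In case (ii), $\Delta\ge a/\tau$ on at least one core. By Lemma 5(i), in either case

$$\|\Delta\|_{(\alpha_n)}\ge(1-o(1))\,a=(1-o(1))(1-\delta)^2\,\frac{2^{D/q}}{1+\tau}\,\tau S_n^{1/q}.$$

For the other bound, suppose that $a_1=\max_ia_i$. Place cones of height $r=((1-\delta)\Lambda S_n)^{1/q}$ along the edge $x_2=\dots=x_d=0$, with the first sides of their boxes inside $[0,1]$. There is room for $M\ge e^{a_1S_n/D}(\log n)^{-C}$ of them. The cube contains a fraction $2^{1-d}$ of each cone, so

$$\mu_j^2=2^{1-d}r^q=(1-\delta)a_1S_n/D .$$

Thus $M\,\mathbb P[\xi_1>\mu_1]\to\infty$. The rule $(\operatorname{sign}y_j)_j$ maximizes the probability of recovering all the signs, and for this rule the probability is $(1-\mathbb P[\xi_1>\mu_1])^M\to0$. So, with probability tending to 1, some $j$ has $\operatorname{sign}V_j\ne\theta_j$, and hence $\Delta_j\ge(1-\delta)r$. Lemma 5(i) gives $\|\Delta\|_{(\alpha_n)}\ge(1-o(1))(1-\delta)\tau r$. We conclude by (9). □

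## 5 Appendix

*Proof of Lemma 1.* Integrating against the volume $vs^D$ of the balls gives, for $b>0$,

$$\int_{\mathbb R^d}(b-\rho(0,u))_+\,du=\frac{vb^{D+1}}{D+1},\qquad\int_{\mathbb R^d}(b-\rho(0,u))_+^2\,du=\frac{2vb^q}{q(D+1)}. \tag{11}$$

Take $b=r\varphi_n$ and $J=J(t,r)$. The restriction in the definition of $K_{t,r}$ multiplies both integrals by $2^{-|J|}$ and keeps the support inside the cube. The bias is therefore at most

$$\int K_{t,r}(u)\rho(t,u)\,du=b-\frac{2b}q=\frac{Dr\varphi_n}q .$$

The variance is

$$\frac{\sigma^2}n\|K_{t,r}\|_2^2=2^{|J|}\,\frac{2\sigma^2(D+1)}{nvq\,b^D}=\frac{2^{|J|}}2\Big(\frac{2\varphi_nr^{-D/2}}q\Big)^2.\qquad\square$$

**Lemma 2.** *In (5), $R$ is a profile and $\lambda>\Lambda$.*

*Proof.* Let $z\ge z'$. Since $\omega$ is concave and $q\ge3$,

$$\omega(z+z')-\omega(z)\le\omega(2z')-\omega(z')\le\tfrac35\,\omega(z').$$

Also $R(z)\ge\omega(z)-1$ and $R(z')\ge\frac35(\omega(z')-1)+\frac25\cdot14=\frac35\omega(z')+5$. These inequalities give (3).

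Next, $\max_ia_i\le x:=D-d+1$. Hence $D\Lambda2^{-D}\le x2^{-x}\le1/(e\log2)<2/3$. □

**Lemma 3.** *(i) Let $U\ge0$ be constant on each cell, let $p\ge1$, and put $I=\int e^{U^p}$. Then $\|U\|_X\le\|\ell_n^{1/p}\|_X+C+\log I$.*

*(ii) If $X\ne L_\infty$ and $b_n\to\infty$, then $\|\min(\ell_n^{1/q},b_n)\|_X=o(b_n)$.*

*Proof.* (i) The set $\{U\ge U^*(u)\}$ has measure at least $u$ and is a union of cells, so its measure is at least $\max(u,1/N)$. Hence $U^*(u)^p\le\ell_n(u)+C+\log I$, where we may take $C\ge1$. Now use the subadditivity of $x\mapsto x^{1/p}$.

(ii) For every $\eta\in(0,1)$, the norm is at most $b_n\chi_X(\eta)+\log^{1/q}(1/\eta)$. Divide by $b_n$, let $n\to\infty$, and then let $\eta\to0$. □

**Lemma 4.** *Let $A_1,\dots,A_M$ be disjoint subsets of the cube of equal measure, with total measure $\nu\ge c$ and $M\ge2e^{S_n/2}$. If the $\xi_j$ are independent $\mathcal N(0,1/2)$ variables, then $\mathbb E\|\sum_j\xi_j1_{A_j}\|_X\ge c\,k_n(X)$.*

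*Proof.* Let $\xi_{(j)}$ be the $j$th largest absolute value. For $j\le M/2$, define $z_j$ by $\mathbb P[|\xi_1|>z_j]=j/M$, so that $z_j\ge c\sqrt{\log(M/j)}$. A binomial variable with integer mean $j$ has median $j$. Hence $\mathbb E\xi_{(j)}\ge z_j/2$.

By rearrangement and Jensen's inequality, the expected norm is at least $\|h\|_X$, where $h=\mathbb E\xi_{(j)}$ on $[(j-1)\nu/M,j\nu/M)$. If $u\le u_0:=\nu^2/4$ lies in the $j$th interval, then

$$j/M\le u/\nu+1/M\le e^{-\ell_n(u)/2}\le1/2 .$$

Thus $h\ge c\,\ell_n^{1/2}$ on $(0,u_0)$. Since $\ell_n$ is non-increasing, $\|\ell_n^{1/2}1_{(0,u_0)}\|_X\ge k_n(X)/\lceil1/u_0\rceil$. □

**Lemma 5.** *Under the assumptions of Theorem 4, let $\chi_n$ be the function $\chi_X$ of the norm $\|\cdot\|_{(\alpha_n)}$.*

*(i) If $\log(1/u_n)\sim S_n$, then $\chi_n(u_n)\sim\tau_n$. If $\tau>0$, then $\chi_n(u)\to1$ for each fixed $u\in(0,1]$.*

*(ii) $\|\ell_n^{1/q}\|_{(\alpha_n)}\sim\tau_nS_n^{1/q}\to\infty$.*

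*(iii) Let $\tau>0$. If $|g_n|\le1$ everywhere and $|g_n|\le\tau$ outside a set of measure $n^{-c}$, then $\|g_n\|_{(\alpha_n)}\le\tau+o(1)$, uniformly over such $g_n$.*

*Proof.* The assertions are immediate along any subsequence with $\alpha_n=\infty$, so let $\alpha_n$ be finite. Note that $\tau>0$ forces $\alpha_n\to\infty$. Part (i) follows from the formula

$$\chi_n(u)=\big(\log(1+(e-1)/u)\big)^{-1/\alpha_n}.$$

In (ii), the norm is at least $S_n^{1/q}\chi_n(e^{-S_n})\sim\tau_nS_n^{1/q}$. Conversely, for $\varepsilon>0$,

$$\Big(\frac{\ell_n^{1/q}}{(1+\varepsilon)\tau_nS_n^{1/q}}\Big)^{\alpha_n}=(1+\varepsilon)^{-\alpha_n}\,\ell_n\,(\ell_n/S_n)^{\alpha_n/q-1}.$$

The right side tends to 0 pointwise and is at most $(1+\varepsilon)^{-1}\log(1/u)$. By dominated convergence, the integral of its exponential tends to $1<e$. So the norm is eventually at most $(1+\varepsilon)\tau_nS_n^{1/q}$.

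For (iii), we have for each $\varepsilon>0$

$$\int\exp\Big(\Big|\frac{g_n}{(1+\varepsilon)\tau}\Big|^{\alpha_n}\Big)\le\exp\big((1+\varepsilon)^{-\alpha_n}\big)+n^{-c}\exp\Big(S_n\Big(\frac{\tau_n}{(1+\varepsilon)\tau}\Big)^{\alpha_n}\Big)\to1 .$$

So the norm is eventually at most $(1+\varepsilon)\tau$. □
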